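# Efficient Rank-Based Inference for Extreme-Value Copulas in Arbitrary Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract**

A random sample is drawn from a $d$-variate distribution with unknown continuous margins and an unknown extreme-value copula. One explicit rank-based estimator of the Pickands dependence function is shown to attain the exact local asymptotic minimax risk, in every fixed dimension and at every extreme-value copula. The risk is taken over Kolmogorov neighbourhoods that shrink after the sample size has grown. For integrated loss, nothing is assumed of the copula. For loss at given points, the dependence function must be differentiable at those points. The same weights yield an optimal estimator of the joint distribution function. On a dense class of smooth copulas, the bound is identified with the classical semi-parametric efficiency bound. The key result is that every extreme-value copula, however singular, can be smoothed with an arbitrarily small change in information.

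*Key words:* control variates; copula; local asymptotic minimax; Pickands dependence function; ranks; tangent space

## 1 Introduction

When annual maxima are recorded at $d$ sites, it is common to leave the margins unspecified and to assume only that the copula is an *extreme-value copula*:

$$C(e^{-x_1},\dots,e^{-x_d})=e^{-\ell(x)},\qquad \ell(x)=|x|\,A(x/|x|),\qquad x\in[0,\infty)^d. \tag{1}$$

Here $|x|=x_1+\dots+x_d$, and $A$ is the *Pickands dependence function* on the unit simplex $\Delta$.

For $d=2$ and known margins, Segers (2004) treated the estimators of Pickands (1981) and of Capéraà, Fougères and Genest (1997) in a common framework, and minimized their variance by regression on two marginal statistics. He left open two questions: the effect of unknown margins, and the efficiency bound in the sense of Bickel, Klaassen, Ritov and Wellner (1993).

Rank-based versions of these estimators were analysed by Genest and Segers (2009). Higher dimensions were treated by Gudendorf and Segers (2011, 2012). Bücher, Dette and Volgushev (2011) and Peng, Qian and Yang (2013) lowered the variance by optimizing over weight functions. These are comparisons within classes of estimators. Efficiency among all estimators has been studied for *parametric* dependence models, by Chen, Fan and Tsyrennikov (2006), Segers, van den Akker and Werker (2014), and Dombry, Engelke and Oesting (2016). I know of no published bound for the full model (1) with unknown margins.

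This paper determines the local asymptotic minimax risk in that model, for every $d$, and attains it (Theorem 4.3). The neighbourhoods are fixed first and shrunk afterwards. For $L^2(\Delta)$ loss the result holds at every copula, including max-linear and other singular ones. For pointwise loss it holds at points of differentiability. For a dense class of *regular* copulas we also find the tangent space, so that the estimator is efficient there in the classical sense (Theorem 4.1).

The estimator regresses a pilot estimator on the empirical defect of max-stability. The difficulty is to show that nothing more can be gained. At a singular copula, changing the margins alone or the copula alone may move the support, although a joint change has finite information. We therefore pass to nearby regular copulas, as Chamberlain (1987) passes to multinomial laws in models with finitely many moment conditions.

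Ordinary smoothing will not do, because the width of the smoothing kernel becomes visible and carries information on the margins. We use a kernel that is spread over many scales, separately in each coordinate. This step is inspired by the commutator estimates of DiPerna and Lions (1989) and the adapted kernels of Ambrosio (2004). Before smoothing, we add small multiples of all marginal dependence functions, which makes the information comparable to an explicit norm.

Section 2 studies scores. Section 3 introduces the estimator, and Section 4 states its optimality. The proofs are collected in Section 5.

## 2 Extreme-value copulas

### 2.1 Exponent measures

Fix $d\ge2$. Let $\mathcal P$ be the set of distribution functions $F$ with continuous margins $F_j$ and a copula of the form (1). For $Z\sim F$, put $X_j=-\log F_j(Z_j)$. The vector $X$ has law $P$ and survivor function $S=e^{-\ell}$. We call $\ell$ a dependence function.

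The following facts are standard (Resnick 1987, Chapter 5). Dependence functions are exactly the functions

$$\ell(x)=\mu(E_x),\qquad E_x=\{y:\ y_j\le x_j\text{ for some }j\},$$

where $\mu$ is a measure on $(0,\infty]^d\setminus\{\infty\}$ with $\mu(c\,\cdot)=c\mu$ and Lebesgue margins on $(0,\infty)$. The vector $X$ is distributed as the component-wise minimum of a Poisson process with intensity $\mu$. The function $\ell$ is convex, $\max_jx_j\le\ell(x)\le|x|$, and its right-hand partial derivatives $\dot\ell_j$ lie in $[0,1]$. The Pickands functions form a compact convex set $\mathcal A\subset C(\Delta)$.

Call $x$ a *smooth point* if $\partial_j\ell(x)$ exists for each $j$ with $x_j>0$. The smooth points form a cone containing almost every point of every face of the orthant. Enclosing derivatives between difference quotients shows that, for smooth $x$ with $x_j>0$,

$$\ell_n\to\ell,\quad x_n\to x\quad\Longrightarrow\quad \dot\ell_{n,j}(x_n)\to\dot\ell_j(x). \tag{2}$$

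Throughout, $I$ is a non-empty subset of $\{1,\dots,d\}$, and $x^I$ is $x$ with the coordinates outside $I$ set to zero. As arguments of $\ell$, vectors in $(0,\infty)^I$ are padded with zeros.

Let $\mu_I$ be the $I$-margin of $\mu$ on $(0,\infty)^I$. Let $\mu_I^\circ\le\mu_I$ be the part of it that comes from points whose other coordinates are all infinite. Put

$$M_I=\sum_{\pi}\ \bigotimes_{B\in\pi}\mu_B,\qquad M_\emptyset=1,$$

the sum extending over the partitions $\pi$ of $I$.

We call $\ell$, or $A$, *regular* if the following two conditions hold.

**(R1)** There is $\delta\in(0,1]$ such that $\mu_I^\circ\ge\delta^{|I|}\mu_I$ for all $I$.

**(R2)** The function $\ell$ is $C^\infty$ on each open face, and the densities $p_I$ of $\mu_I$ satisfy $\int_{y_j\le1}(y_j\partial_jp_I)^2/p_I\,dy<\infty$ for $j\in I$.

An example is Tawn's (1990) asymmetric logistic model $\ell(x)=\sum_I\{\sum_{j\in I}(c_{jI}x_j)^\alpha\}^{1/\alpha}$, with a common $\alpha>1$ and all $c_{jI}>0$.

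### 2.2 Scores

Let $L_0^2(P)$ consist of the centered square-integrable functions. For $g\in L^2_0(P)$, define

$$\psi_g(x)=-E[g(X)\mid X>x],\qquad b_j(x_j)=\psi_g(x^{\{j\}}),\qquad h_g(x)=\psi_g(x)-\sum_jb_j(x_j)\dot\ell_j(x). \tag{3}$$

Along a path with score $g$, the function $\psi_g$ is the derivative of $-\log S$. The $b_j$ describe the change in the margins, and $h_g$ the change in $\ell$. We have $h_g(x)=E[g\,a_x]$, where

$$a_x(y)=1-\frac{\mathbf 1(y>x)}{S(x)}-\sum_j\dot\ell_j(x)\{1-e^{x_j}\mathbf 1(y_j>x_j)\}.$$

The function $h_g$ is locally bounded and, by (2), continuous at smooth points. The candidate tangent space is the closed subspace

$$\mathcal T(A)=\{g\in L^2_0(P):\ h_g(cx)=c\,h_g(x)\text{ for all }c>0\text{ and all smooth }x\}.$$

Write $\Pi$ for the orthogonal projection onto it.

The function $\psi_g$ determines $g$, so we may define the *information norm* $\|\psi_g\|_\ell=\|g\|_2$. We compare it with an explicit norm. For

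$$\psi(x)=\sum_I\nu_I((0,x_I]),\qquad \nu_I=\gamma_IM_I,$$

put

$$[\psi]_{\theta,\ell}^2=\sum_I\int\gamma_I^2\,e^{-\theta\ell}\,dM_I .$$

The signed measures $\nu_I$, called the *components* of $\psi$, are determined by inclusion and exclusion. Either norm is infinite if $\psi$ lacks the required representation.

**Lemma 2.1** *Let $g\in L_0^2(P)$, $0<s\le1$, and $\psi^s(x)=\psi_g(sx)/s$.*

*(i) If $\ell'=s\ell+(1-s)\ell''$ for a dependence function $\ell''$, then $\|\psi^s\|_{\ell'}\le\|g\|_2/s$.*

*(ii) If $\theta>s$, then $[\psi^s]_{\theta,\ell}<\infty$.*

**Lemma 2.2** *Assume (R1), and let $0<\theta<1$. If the components of $\psi$ vanish for $|I|>k$, then*

$$\|\psi\|_\ell\le c(d,\theta)\,\delta^{-k/2}\,[\psi]_{\theta,\ell}.$$

## 3 A rank-based estimator

### 3.1 Definition

Let $Z_1,\dots,Z_n$ be independent with distribution $F\in\mathcal P$. Let $R_{ij}$ be their coordinate-wise ranks, and put $C_n(u)=n^{-1}\sum_i\mathbf 1(R_{ij}\le nu_j\text{ for all }j)$. Define a pilot estimator and a defect by

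$$\tilde A_n(t)=-\log\{C_n(e^{-t})\vee\tfrac13\},\qquad D_n(u,r)=C_n(u)-C_n(u^{1/r})^r .$$

The defect is the process used for testing by Kojadinovic, Segers and Yan (2011). We regard it as an element of $\mathbb D=L^2([0,1]^d\times[2,3])$.

Take $m=\lfloor\sqrt n\rfloor$ disjoint batches of $m$ observations. Let $\tilde A^{(i)}$ and $D^{(i)}$ be the same statistics computed from the ranks within batch $i$. Choose $\lambda_n\to0$ with $n^{1/32}\lambda_n\to\infty$, and let $w\in\mathbb R^m$ minimize

$$\Big\|D_n-\sum_iw_iD^{(i)}\Big\|_{\mathbb D}^2+\lambda_n\sum_iw_i^2 .$$

The estimator is

$$\hat A_n=\tilde A_n-\sum_{i=1}^mw_i\,(\tilde A^{(i)}-\tilde A_n). \tag{4}$$

It requires no estimates of densities or derivatives. Ridge regularization of a continuum of moment conditions goes back to Carrasco and Florens (2000).

### 3.2 Asymptotics

A probability measure $\varpi$ on $\Delta$ is *admissible* for $A$ if $\varpi$-almost every point is smooth. The uniform measure is admissible for every $A$, and so is any measure carried by finitely many smooth points.

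Put $\mathbb H=L^2(\varpi)$. Let $\Sigma_A$ be the covariance operator of $t\mapsto\Pi a_t(X)$, and let $G_A$ be a centered Gaussian element of $\mathbb H$ with this covariance. Thus

$$\langle v,\Sigma_Av\rangle=\max\{\langle v,h_g\rangle^2:\ g\in\mathcal T(A),\ \|g\|_2\le1\}. \tag{5}$$

For centered $f$, write $\mathbb G_nf=n^{-1/2}\sum_if(X_i)$.

**Theorem 3.1** *Let $\varpi$ be admissible for $A_0\in\mathcal A$. The margins are arbitrary continuous distributions and may depend on $n$.*

*(i) Under $A_0$, we have $\sqrt n(\hat A_n-A_0)=\mathbb G_n\Pi a+o_p(1)\rightsquigarrow G_{A_0}$ in $\mathbb H$.*

*(ii) Under any sequence $A_n\to A_0$ in $\mathcal A$, the norm of $\sqrt n(\hat A_n-A_n)$ has bounded moments of all orders. The sequence is tight in $\mathbb H$, and every limit law is centered Gaussian with covariance at most $\Sigma_{A_0}$.*

## 4 Minimizing the asymptotic risk

### 4.1 Regular copulas

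By a *path* we mean a path in $\mathcal P$ that is differentiable in quadratic mean. Its score is written as a function of $X$.

**Theorem 4.1** *Let $F\in\mathcal P$ have a regular Pickands function $A$. Every path through $F$ has its score $g$ in $\mathcal T(A)$, and along it the Pickands function has derivative $h_g$ in $\mathbb H$. Conversely, a dense linear subspace of $\mathcal T(A)$ consists of scores of paths. Hence $\Pi a$ is the efficient influence function, and $\hat A_n$ is efficient at $F$ in the sense of Bickel et al. (1993).*

### 4.2 Arbitrary copulas

The next theorem transports elements of $\mathcal T(A_0)$ from an arbitrary copula to a regular one.

**Theorem 4.2** *Let $\varpi$ be admissible for $A_0\in\mathcal A$. Let $g_1,\dots,g_N\in\mathcal T(A_0)$, $x^0\in[0,\infty)^d$ and $\eta>0$. There are a regular $A$ with $\|A-A_0\|_\infty<\eta$ and $g_1',\dots,g_N'\in\mathcal T(A)$ such that*

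$$\|g_i'\|_2<\|g_i\|_2+\eta,\qquad \|h_{g_i'}-h_{g_i}\|_{\mathbb H}<\eta,\qquad|\psi_{g_i'}(x^0)-\psi_{g_i}(x^0)|<\eta .$$

*Quantities involving $g_i'$ are computed under $A$.*

A *loss* is a continuous function $L:\mathbb H\to[0,\infty)$ of at most polynomial growth, with $L(0)=0$ and with symmetric convex sublevel sets. For $F_0\in\mathcal P$, put $\mathcal U_\eta=\{F\in\mathcal P:\|F-F_0\|_\infty<\eta\}$. Let $A_F$ denote the Pickands function of $F$.

**Theorem 4.3** *Let $F_0\in\mathcal P$ be arbitrary, let $\varpi$ be admissible for $A_0=A_{F_0}$, and let $L$ be a loss. Then*

$$\begin{aligned}E\,L(G_{A_0})&=\lim_{\eta\downarrow0}\ \liminf_{n\to\infty}\ \inf_{T_n}\ \sup_{F\in\mathcal U_\eta}E_F\,L\{\sqrt n(T_n-A_F)\}\\&=\lim_{\eta\downarrow0}\ \limsup_{n\to\infty}\ \sup_{F\in\mathcal U_\eta}E_F\,L\{\sqrt n(\hat A_n-A_F)\}.\end{aligned} \tag{6}$$

*The infimum is over all estimators, rank-based or not. Moreover, there are regular $A_k\to A_0$ with $\Sigma_{A_k}\to\Sigma_{A_0}$ in trace norm.*

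**Corollary 4.4** *For uniform $\varpi$,*

$$\lim_n\,\inf_{T_n}\,\sup_{F\in\mathcal P}nE_F\|T_n-A_F\|^2_{\mathbb H}=\lim_n\,\sup_{F\in\mathcal P}nE_F\|\hat A_n-A_F\|_{\mathbb H}^2=\sup_{A\in\mathcal A}\operatorname{tr}\Sigma_A .$$

The same weights give an optimal estimator of a probability $F(z)$, such as that of a year without floods. Let $\tilde F_n$ and $\tilde F^{(i)}$ be the empirical distribution functions of the sample and of the batches. Put $\hat F_n=\tilde F_n-\sum_iw_i(\tilde F^{(i)}-\tilde F_n)$.

**Theorem 4.5** *Let $F_0\in\mathcal P$ be arbitrary, let $z\in(-\infty,\infty]^d$ satisfy $F_0(z)>0$, and put $x^0_j=-\log F_{0j}(z_j)$. Then (6) holds for losses on $\mathbb R$, with $F(z)$ and $\hat F_n(z)$ in place of $A_F$ and $\hat A_n$. The Gaussian limit has variance $\|\Pi\{\mathbf 1(\cdot>x^0)-S(x^0)\}\|_2^2$.*

**Comments.** (i) The estimator (4) need not belong to $\mathcal A$. Projecting it onto $\mathcal A$ in $\mathbb H$ cannot increase its error. The second equality in (6) therefore also holds for a genuine Pickands function, whenever $L$ is a non-decreasing function of the norm.

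(ii) At non-regular copulas, the lower bound uses neighbouring copulas. It is not claimed for neighbourhoods of radius $O(n^{-1/2})$.

(iii) The exponent $1/32$ has not been optimized.

### 4.3 Special case: independence

**Corollary 4.6** *If $A\equiv1$, then $\Sigma_A=0$.*

The rank-based Pickands and Capéraà-Fougères-Genest estimators have non-degenerate limits at independence (Genest and Segers 2009). Their efficiency relative to (4) is therefore zero there. This is a non-parametric counterpart of the infinite Fisher information noted by Tawn (1988).

## 5 Proofs

We use the Mecke formula (Last and Penrose 2018, Theorem 4.4). For a Poisson process $\mathcal N$ with intensity $\mu$ and $f\ge0$, it states that

$$E\sum f(Y_1,\dots,Y_k,\mathcal N)=\int Ef(y_1,\dots,y_k,\mathcal N+\delta_{y_1}+\dots+\delta_{y_k})\,\mu^{\otimes k}(dy),$$

where the sum is over tuples of distinct points of $\mathcal N$.

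### 5.1 Proofs for Section 2

For $J\subset I$ and $c>0$,

$$\text{the image of }e^{-c|y|}M_I(dy)\text{ under }y\mapsto y_J\text{ is at most }\kappa(c,d)\,M_J. \tag{7}$$

Indeed, a block $B$ that meets $J$ projects to at most $\mu_{B\cap J}$, and a block that misses $J$ contributes a factor of at most $1/c$.

#### Proof of Lemma 2.1

(i) Let $X''$ be independent of $X$, with dependence function $\ell''$. Then $X'=(X/s)\wedge(X''/(1-s))$ has dependence function $\ell'$. The function $s^{-1}E[g(X)\mid X']$ is the score corresponding to $\psi^s$.

(ii) First let $s=1$. Let $\mathcal N$ and $\mathcal N'$ be independent Poisson processes with intensity $\mu$, and let $X$ be the minimum of $\mathcal N$. Since $E\,2^{\mathcal N'(E_x)}=e^{\ell(x)}$,

$$\psi_g(x)=-E[g(X)\Phi(x)],\qquad\Phi(x)=\mathbf 1(X>x)\,2^{\mathcal N'(E_x)}.$$

Let $\Gamma_I$ be the grid of all $y\in(0,\infty)^I$ such that each $y_j$ is the $j$th coordinate of a point of $\mathcal N+\mathcal N'$. The function $\Phi$ is a right-continuous step function, so

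$$\Phi(x)=1+\sum_I\ \sum_{y\in\Gamma_I,\ y\le x_I}\phi_I(y).$$

Each $\phi_I(y)$ is an alternating sum of $2^{|I|}$ one-sided limits. Hence $|\phi_I(y)|\le2^dH(y)$, where $H(y)=\mathbf 1(X_I\ge y)\,2^{\mathcal N'(E_y)}$.

We have $EH(y)=1$, and adding at most $d$ points multiplies $H$ by at most $2^d$. Group the coordinates of $y$ according to the point that supplies them. The Mecke formula then gives, for $f\ge0$,

$$E\sum_{y\in\Gamma_I}f(y)H(y)\le4^d\int f\,dM_I .$$

If $H(y)\ne0$, then every coordinate $y_j$ supplied by $\mathcal N$ equals $X_j$. The Mecke formula for $\mathcal N'$ alone, together with $\ell(y)\ge|y|/d$ and (7), therefore gives the deterministic bound

$$E\Big[\sum_{y\in\Gamma_I}e^{-\theta\ell(y)}H(y)\,\Big|\,\mathcal N\Big]\le2^d\sum_{J\subset I}\int e^{-(\theta-1)\ell}\,dM_J<\infty .$$

By these two bounds and the Cauchy–Schwarz inequality,

$$E\Big[|g(X)|\sum_{y\in\Gamma_I}|f\phi_I|(y)\Big]\le c\,\|g\|_2\Big(\int f^2e^{\theta\ell}\,dM_I\Big)^{1/2}.$$

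The Riesz theorem now represents $f\mapsto-E[g\sum_{\Gamma_I} f\phi_I]$ by a measure $\gamma_IM_I$ with $\int\gamma_I^2e^{-\theta\ell}dM_I<\infty$. As $Eg=0$, these measures are the components of $\psi_g$.

For $s<1$, the components are $s^{-1}\nu_I(s\,\cdot)$. Since $M_I(s\,\cdot)\le M_I$, we get $[\psi^s]_{\theta,\ell}\le s^{-1}[\psi_g]_{\theta/s,\ell}$. □

#### Proof of Lemma 2.2

Let $\pi$ be a partition of $J$. Consider the event that, for each $B\in\pi$, the minima $X_B$ are attained by a single point whose other coordinates are infinite. These events are almost surely disjoint. The Mecke formula and (R1) therefore give, for $f\ge0$,

$$\int E[\mathbf 1(X_J>y)f(y,X_{J^c})]\,M_J(dy)\le\delta^{-|J|}Ef(X). \tag{8}$$

Define

$$\Lambda(f)=\sum_I\sum_{J\subset I}(-1)^{|J|}\int E[\mathbf 1(X_I>y)f(y_J,X_{J^c})]\,\nu_I(dy). \tag{9}$$

Put $c=(1-\theta)/d$. By the Cauchy–Schwarz inequality, the square of the $(I,J)$ term is at most

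$$\int\gamma_I^2e^{-\ell(y)+c|y|}M_I(dy)\cdot\int e^{-c|y|}E[\mathbf 1(X_J>y_J)f^2(y_J,X_{J^c})]\,M_I(dy).$$

The first factor is at most $[\psi]^2_{\theta,\ell}$. By (7) and (8), the second is at most $\kappa\delta^{-k}Ef^2$. Hence $\Lambda(f)=-E[gf]$ for some $g$ whose norm satisfies the stated bound.

For $f=\mathbf 1(\cdot>x)$, the alternating sum over $J$ of the integrands in (9) equals $\mathbf 1(y\le x_I)\mathbf 1(X>x)$. Thus $\Lambda(f)=\psi(x)S(x)$. This shows that $Eg=0$ and $\psi_g=\psi$. □

Suppose in addition that $|\gamma_I|\le N$ and that $\gamma_I$ vanishes outside $(0,N]^I$. Then (7) and (8) give $|\Lambda(f)|\le c\,E|f|$ directly, so that

$$\|g\|_\infty\le c(d,N,\delta). \tag{10}$$

### 5.2 Proofs for Section 3

#### Proof of Theorem 3.1

We work under $A=A_n\to A_0$. For random quantities, $O(\cdot)$ is meant in every fixed moment, uniformly over $\mathcal A$.

*Step 1: linearization.* This is a quantitative version, for extreme-value copulas, of the $L^p$ theory in Bücher, Segers and Volgushev (2014).

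Let $\alpha_n$ be the empirical process of the vectors $U_i=e^{-X_i}$, with margins $\alpha_{nj}$. Let $u_{nj}$ be the $\lfloor nu_j\rfloor$th order statistic in coordinate $j$, with $u_{nj}=0$ if $u_j<1/n$ and $u_{nj}=1$ if $u_j=1$. Then

$$\sqrt n(C_n-C)(u)=\alpha_n(u_n)+\sqrt n\{C(u_n)-C(u)\},\qquad\sqrt n(u_{nj}-u_j)=-\alpha_{nj}(u_{nj})+O(n^{-1/2}).$$

By Kiefer (1961), $\|\alpha_n\|_\infty$ has sub-Gaussian tails with constants depending only on $d$. Hence $\Xi=\sup_u\|u_n-u\|_\infty$ and $\|C_n-C\|_\infty$ are $O(n^{-1/2})$.

Bernstein's inequality on a grid of mesh $1/n$ bounds the oscillation of $\alpha_n$ over distances $n^{-0.45}$ by $O(n^{-1/5})$. We may therefore replace $u_n$ by $u$ inside $\alpha_n$ and $\alpha_{nj}$ at that cost. With $u=e^{-x}$, this gives

$$\big|\sqrt n(C_n-C)(u)+S(x)\,\mathbb G_na_x\big|\le O(n^{-1/5})+\sqrt n\,\Xi\sum_{j:\,u_j<1}\operatorname{osc}_j(u,\Xi). \tag{11}$$

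Here $\operatorname{osc}_j(u,\eta)\le1$ is the oscillation of $\dot C_j=e^{x_j-\ell(x)}\dot\ell_j(x)$ within distance $\eta$ of $u$.

Both factors of $\dot C_j$ increase with $x_j$, so $C$ is concave in each variable. It is also Lipschitz. Enclosing derivatives between difference quotients of step $\tau$ gives, on $[2\tau,1-2\tau]^d$,

$$\operatorname{osc}_j(u,\tau^2)\le\dot C_j(u-\tau e_j)-\dot C_j(u+\tau e_j)+4d\tau .$$

Thus $\int\operatorname{osc}_j(u,\tau^2)^2du\le c\tau$, and the right side of (11) is $O(n^{-1/8})$ in $L^2(du)$. The image of Lebesgue measure under $u\mapsto u^{1/r}$ has density at most $3^d$. A Taylor expansion of the $r$th power now yields, in $\mathbb D$,

$$\sqrt nD_n=\mathbb G_n\rho+O(n^{-1/8}),\qquad\rho_{u,r}=-S(x)(a_x-ra_{x/r}). \tag{12}$$

The functions $\rho_{u,r}$ and $a_t$, $t\in\Delta$, are uniformly bounded.

Put $Y_n=\sqrt n(\tilde A_n-A)$. Since $S\ge e^{-1}>1/3$ on $\Delta$, we have $\|Y_n\|_\infty=O(1)$. By (2) and (11), $Y_n(t)-\mathbb G_na_t\to0$ in probability at each smooth point $t$ of $A_0$. Hence

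$$E\|Y_n-\mathbb G_na\|_{\mathbb H}^2\to0. \tag{13}$$

The same statements hold for a batch of size $m$.

*Step 2: the regression.* Solving for $w$ gives $\hat A_n=\tilde A_n-\hat W(\hat V+\lambda_n)^{-1}D_n$, where

$$\hat V=\sum_iD^{(i)}\otimes D^{(i)},\qquad\hat W=\sum_i(\tilde A^{(i)}-\tilde A_n)\otimes D^{(i)} .$$

Put $V=E[\rho\otimes\rho]$ and $W_m=E[Y_m\otimes\mathbb G_m\rho]$. By (12) and the independence of the batches, $\hat V-V$ and $\hat W-W_m$ are $O(n^{-1/16})$ in Hilbert–Schmidt norm. The resolvent identity gives

$$\sqrt n(\hat A_n-A)=Y_n-W_m(V+\lambda_n)^{-1}\mathbb G_n\rho+O(\lambda_n^{-2}n^{-1/16}). \tag{14}$$

Define $Q:\mathbb D\to L^2_0(P)$ by $Qv=\langle v,\rho\rangle$, and put $\Pi_\lambda=\lambda(QQ^*+\lambda)^{-1}$. Let $\mathbb G_ma^{[m]}$ be the Hájek projection of $Y_m-EY_m$. Then $W_m=E[a^{[m]}\otimes\rho]$ and $V=Q^*Q$, so

$$W_m(V+\lambda)^{-1}\rho=(1-\Pi_\lambda)a^{[m]}.$$

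By (13), $E\|a^{[m]}-a\|_{\mathbb H}^2\to0$. Since $1-\Pi_\lambda$ is a contraction,

$$\sqrt n(\hat A_n-A)=\mathbb G_n\Pi_{\lambda_n}a+o_p(1). \tag{15}$$

The summands in the second term of (14) have bounded second moments and norms of order $1/\lambda_n=o(\sqrt n)$. Rosenthal's inequality in Hilbert space gives the moment bounds in (ii).

*Step 3: the limit.* We have $Q^*g(u,r)=-S(x)\{h_g(x)-rh_g(x/r)\}$. If this vanishes almost everywhere, then by continuity it vanishes for all smooth $x$ and all $r\in[2,3]$. That interval generates the multiplicative group, so $\ker Q^*=\mathcal T(A)$. Consequently $\Pi_\lambda\to\Pi$ strongly as $\lambda\downarrow0$, and (15) proves (i).

Let $\Sigma_{A,\lambda}$ be the covariance operator of $\Pi_\lambda a$. By the spectral theorem, it decreases to $\Sigma_{A,0}:=\Sigma_A$ as $\lambda\downarrow0$.

By (2), the bounded covariance kernel of $(a,\rho)$ converges at all pairs of smooth points as $A\to A_0$. The covariance operators and their traces thus converge, which implies convergence in trace norm. Since $\Pi_\lambda a=a-E[a\otimes\rho](V+\lambda)^{-1}\rho$, it follows that $\Sigma_{A_n,\lambda}\to\Sigma_{A_0,\lambda}$ in trace norm for each $\lambda>0$.

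Positive operators dominated by a trace-norm convergent sequence are relatively compact. Hence, for any $0\le\varepsilon_n\to0$,

$$(\Sigma_{A_n,\varepsilon_n})\text{ is relatively compact in trace norm, with all limit points at most }\Sigma_{A_0}. \tag{16}$$

The summands in (15) have norms $o(\sqrt n)$, so Lindeberg's theorem completes the proof of (ii). □

### 5.3 Proofs for Section 4

#### Proof of Theorem 4.1

Along a path with score $g$, differentiate the joint and marginal distribution functions. This gives

$$\ell_\varepsilon\{x+\varepsilon b(x)+o(\varepsilon)\}=\ell(x)+\varepsilon\psi_g(x)+o(\varepsilon)$$

locally uniformly, where $b(x)=(b_j(x_j))_j$. By (2), $(\ell_\varepsilon-\ell)/\varepsilon\to h_g$ pointwise and locally boundedly. This proves the first assertion.

Let $\mathcal T_0\subset\mathcal T(A)$ be the linear space of those $g$ for which $\psi_g=h+\sum_jb_j\dot\ell_j$, where

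* $b_j\in C_c^\infty(0,\infty)$;
* $h$ is homogeneous and vanishes on the axes;
* $h(x)=\int_{E_x}\phi\,d\mu$ for a bounded function $\phi$.

*Step 1: marginal directions.* Let $b(0)=0$ and $b'\in L^2(e^{-\theta x}dx)$. We have $\ell(x)=\sum_I(-1)^{|I|+1}\mu_I((0,x_I])$. Hence the components of $b(x_j)\dot\ell_j(x)$ have densities $\pm\partial_j(bp_I)$ for $I\ni j$, and the other components vanish. There is no boundary term at zero, because $b(0)=0$ and $\partial_j\mu_I((0,x_I])\le1$.

By (R2) and homogeneity, the $j$th margin of $(y_j\partial_jp_I)^2/p_I\,dy$ is a finite multiple of Lebesgue measure. Using $M_I\ge\mu_I$, $\ell(y)\ge y_j$ and Hardy's inequality, we get

$$[b\dot\ell_j]_{\theta,\ell}^2\le c\int\{b'^2+(b/x)^2\}e^{-\theta x}dx\le5c\int b'^2e^{-\theta x}dx. \tag{17}$$

*Step 2: $\mathcal T_0$ is dense.* Let $g\in\mathcal T(A)$. The scores of $\psi^s$ lie in $\mathcal T(A)$, have norms at most $\|g\|_2/s$, and converge weakly to $g$ as $s\uparrow1$. They therefore converge strongly. By Lemma 2.1 we may thus assume $[\psi_g]_{\theta,\ell}<\infty$ for some $\theta<1$. By Lemma 2.2 it suffices to approximate in this norm.

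Write $\psi_g=h+\sum_j b_j\dot\ell_j$. The singleton components show that $b_j'\in L^2(e^{-\theta x}dx)$. Derivatives of functions in $C_c^\infty(0,\infty)$ are dense in that space, since $e^{\theta x}$ does not belong to it. So (17) handles the terms $b_j\dot\ell_j$, and it also shows that $[h]_{\theta,\ell}<\infty$.

The components $\nu_I$ of $h$ are homogeneous and vanish for $|I|=1$. In polar coordinates $y=r\omega$, with $|\omega|=1$, write

$$\nu_I=f_0(\omega)\,dr\,d\omega,\qquad\mu_I=f_1(\omega)\,dr\,d\omega,\qquad M_I=\sum_{k=1}^{|I|}f_k(\omega)r^{k-1}dr\,d\omega .$$

For almost every $\omega$, the integral $\int_0^1f_0^2/(\sum_{k\ge1}f_kr^{k-1})\,dr$ is finite. Since $\int_0^1dr/r=\infty$, we must have $f_0=0$ where $f_1=0$. That is,

$$\nu_I\ll\mu_I. \tag{18}$$

Let $\bar\nu_I$ be the restriction of $\nu_I$ to the cone $\{|f_0|\le Nf_1\}$. The function $\bar h$ with these components is homogeneous and vanishes on the axes. By dominated convergence, $[h-\bar h]_{\theta,\ell}\to0$ as $N\to\infty$. Moreover,

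$$\bar\nu_I((0,x_I])=\sum_{\emptyset\ne J\subset I}(-1)^{|J|+1}\,\bar\nu_I\{y:\ y_j\le x_j\text{ for some }j\in J\}.$$

The $J$-margin of $|\bar\nu_I|$ is at most $N\mu_J\le N\delta^{-d}\mu_J^\circ$. Place the $J$-margin of $\bar\nu_I$ on the points whose coordinates outside $J$ are infinite. This represents $\bar h(x)$ as $\int_{E_x}\phi\,d\mu$ with $\phi$ bounded.

*Step 3: paths.* Let $g\in\mathcal T_0$. For small $|\varepsilon|$, the function $\ell+\varepsilon h$ is a dependence function, with measure $(1+\varepsilon\phi)\mu$. Consider the at most $d$ Poisson points $Y$ that attain a coordinate of $X$. These are the extremal functions of Dombry and Eyi-Minko (2013). By the Mecke formula, their joint law has likelihood ratio

$$e^{-\varepsilon h(X)}\prod_Y\{1+\varepsilon\phi(Y)\}$$

with respect to $\varepsilon=0$. Since $|h(x)|\le c|x|$, this ratio is differentiable in $L^2$ at zero, and so is its conditional expectation given $X$. The densities $p_\varepsilon$ of $X$ are therefore differentiable in quadratic mean.

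The density $p=p_0$ is smooth, and it is positive by (8). For $b\in C_c^\infty(0,\infty)$, Lemma 2.2 and (17) show that $b\dot\ell_j$ corresponds to a square-integrable score. Differentiating $b\,\partial_jS$ once in each variable identifies this score as $\partial_j(bp)/p$. Thus $\partial_j\sqrt p$ is square integrable on every slab where $x_j$ lies in a compact subset of $(0,\infty)$.

The operators

$$U_\varepsilon f(x)=f(x+\varepsilon b(x))\prod_j\{1+\varepsilon b_j'(x_j)\}^{1/2}$$

are unitary on $L^2(dx)$ and strongly continuous for small $|\varepsilon|$. The pointwise derivative

$$\frac d{d\varepsilon}U_\varepsilon\sqrt p=\sum_j\Big\{b_j\,U_\varepsilon\partial_j\sqrt p+\frac{b_j'}{2(1+\varepsilon b_j')}U_\varepsilon\sqrt p\Big\}$$

is continuous in $L^2(dx)$, by the slab property. Hence $U_\varepsilon\sqrt{p_\varepsilon}$ is differentiable in $L^2(dx)$ at zero.

Its square is a density with survivor function $\exp\{-(\ell+\varepsilon h)(x+\varepsilon b(x))\}$. Differentiating the logarithm of this survivor function shows that the score is $g$. The transformation $Z_j=F_j^{-1}(e^{-X_j})$ gives the required path in $\mathcal P$. Efficiency follows from Theorem 3.1(i). □

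#### A smoothing lemma

Let $T$ have density $\varphi^2$, where $\varphi\in C_c^\infty(0,1)$. For $k\ge1$, put $\zeta=\pm e^{-k-kT}$. The sign is independent of $T$, and its law is chosen so that $Ee^\zeta=1$. Then $|\zeta|\le e^{-k}$. The density $q$ of $\zeta$ is smooth and compactly supported, with $\int q'^2/q<\infty$. Its Fisher information for scale is small:

$$E\{1+\zeta q'(\zeta)/q(\zeta)\}^2=4k^{-2}\int\varphi'^2\longrightarrow0. \tag{19}$$

Let $\xi=(e^{\zeta_1},\dots,e^{\zeta_d})$, where the $\zeta_j$ are independent copies of $\zeta$. Put $Kf(x)=Ef(x_1\xi_1,\dots,x_d\xi_d)$.

**Lemma 5.1** *Let $\ell$ satisfy (R1), let $0<\theta<1$, and let $k\to\infty$.*

*(i) $K\ell$ is a regular dependence function with the same $\delta$, and $K\ell/\ell\to1$ uniformly.*

*(ii) If $[\psi]_{\theta,\ell}<\infty$, then $\limsup\|K\psi\|_{K\ell}\le\|\psi\|_\ell$.*

*(iii) If $b=b(x_j)$ is absolutely continuous with $b(0)=0$ and $b'\in L^2(e^{-\theta x}dx)$, then $\|K(b\dot\ell_j)-b\,\partial_jK\ell\|_{K\ell}\to0$.*

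*Proof.* (i) The operator $K$ acts on $\mu$, $\mu_I$, $\mu_I^\circ$, $M_I$ and on components by the random displacement $y\mapsto y/\xi$. For $M_I$, this uses the independence of the coordinates of $\xi$. Thus (R1) is preserved. The margins are preserved because $E\xi_j=1$, and $|\log(K\ell/\ell)|\le e^{-k}$.

In logarithmic coordinates $K$ is a convolution, so $K\ell$ is smooth on each face. By the Cauchy–Schwarz inequality, the integral in (R2) is at most $E[e^\zeta\{1+q'(\zeta)/q(\zeta)\}^2]$, which is finite.

(ii) Fix $\theta<\theta'<1$. By Jensen's inequality, $[K\psi]_{\theta',K\ell}\le[\psi]_{\theta,\ell}$ for all large $k$ and all $\psi$. By Lemma 2.2, both $\|K\psi\|_{K\ell}$ and $\|\psi\|_\ell$ are then at most $c[\psi]_{\theta,\ell}$, uniformly in $k$. It is therefore enough to treat bounded $\gamma_I$ with bounded support. By (10), the scores $g_k$ of $K\psi$ are then uniformly bounded.

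Write $y^{[J]}$ for $y_J$ padded with infinities. The functional (9) equals

$$\Lambda(f)=\sum_I\sum_{J\subset I}(-1)^{|J|}\int Ef(X\wedge y^{[J]})\,\nu_I(dy),$$

since the alternating sum vanishes unless $X_I>y$. The corresponding functional $\Lambda_k$ for $K\psi$ has $X^k\wedge(y^{[J]}/\xi)$ in place of $X\wedge y^{[J]}$. Here $X^k$ is the minimum after all Poisson points have been displaced independently.

Fix $y$ and $J$. With probability tending to one, the displacements do not change which point is smallest in any coordinate. The displacements of the $d$ originally smallest values are independent, and are independent of the points. Hence the total variation distance between $X^k\wedge(y^{[J]}/\xi)$ and $(X\wedge y^{[J]})/\xi$ tends to zero. This includes $J=\emptyset$.

Put $\bar g_k(y)=Eg_k(y/\xi)$. Dominated convergence and Jensen's inequality give

$$\|g_k\|_2^2=-\Lambda_k(g_k)=-\Lambda(\bar g_k)+o(1)\le\|\psi\|_\ell\,\{\|g_k\|_2^2+o(1)\}^{1/2}+o(1).$$

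This proves (ii).

(iii) Put $\beta(x)=b(x)/x$. Given the other coordinates, $\partial_j\mu_I((0,x_I])$ is the Lebesgue density of the measure $\mu_I(y_j\in\cdot\,,\ y_{I\setminus j}\le x_{I\setminus j})$. It follows that $K(b\dot\ell_j)-b\,\partial_jK\ell$ equals

$$\sum_{I\ni j}(-1)^{|I|+1}\int\{\beta(y_j)-\beta(x_j)\}\,q\Big(\log\frac{y_j}{x_j}\Big)\prod_{i\in I\setminus j}\Pr[y_i/\xi_i\le x_i]\;\mu_I(dy).$$

Differentiate the integrand with respect to $\log x_j$. Up to sign, the component indexed by $I\ni j$ is the image under $(y,\xi)\mapsto y/\xi$ of the measure $\chi(y_j/\xi_j,\zeta_j)\,\mu_I(dy)\Pr(d\xi)$, where

$$\chi(x,z)=-x\beta'(x)-\{\beta(xe^z)-\beta(x)\}\,q'(z)/q(z).$$

The $j$th margin of $\mu_I$ is at most Lebesgue measure, and $M_I\ge\mu_I$. By Jensen's inequality, the squared norm $[\,\cdot\,]^2_{\theta',K\ell}$ of the function in question is therefore at most $c\,E\int\chi(x,\zeta)^2e^{-\theta'x}dx$.

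By Hardy's inequality, $v(x)=x\beta'(x)=b'(x)-b(x)/x$ belongs to $L^2(e^{-\theta x}dx)$. Put $v_z(x)=\int_0^1v(xe^{uz})\,du$. Then

$$\chi(\cdot,z)=(v_z-v)-v_z\,\{1+zq'(z)/q(z)\}.$$

Continuity of dilations gives $v_z\to v$ in $L^2(e^{-\theta'x}dx)$ as $z\to0$. Together with (19), this shows that the bound tends to zero. Now apply Lemma 2.2, whose constant does not depend on $k$. □

#### Proof of Theorem 4.2

Let $\ell$ correspond to $A_0$. We choose $s<1$ close to one, then $\delta$ small, then $k$ large. These choices can be made for finitely many scores at once, so consider a single $g\in\mathcal T(A_0)$. By (3),

$$\psi^s=h^s+\sum_jb_j^s\dot\ell_j,\qquad h^s(x)=h_g(sx)/s,\qquad b_j^s(x)=b_j(sx)/s,$$

and $h^s=h_g$ at smooth points.

*Step 1: adding the margins.* For a function $f$ on the orthant, put

$$f_\delta(x)=c_\delta^{-1}\Big\{f(x)+\sum_I\delta^{|I|}f(x^I)\Big\},\qquad c_\delta=1+\delta(1+\delta)^{d-1}.$$

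Then $\ell_\delta$ is a dependence function, $\ell_\delta/\ell\to1$ uniformly as $\delta\to0$, and

$$\psi^s_\delta=h^s_\delta+\sum_jb_j^s\,\dot\ell_{\delta,j}.$$

The function $\ell(x^I)$ arises by sending the coordinates outside $I$ of all points to infinity. So the $I$-margin of the measure of $\ell_\delta$ lies between $\mu_I/c_\delta$ and $\mu_I$. The part of it with all other coordinates infinite is at least $\delta^{|I|}\mu_I/c_\delta$. For small $\delta$, therefore, $\ell_\delta$ satisfies (R1) with constant $\delta/2$.

Fix $s<\theta<1$. By these comparisons and Lemma 2.1(ii), $[\psi^s]_{\theta,\ell_\delta}$ stays bounded as $\delta\to0$. The function $\psi^s(x^I)$ retains only the components indexed by subsets of $I$. By Lemma 2.2, its information norm under $\ell_\delta$ is $O(\delta^{-|I|/2})$, whereas its coefficient is $\delta^{|I|}$. Lemma 2.1(i) applies to $\psi^s$ itself as soon as $sc_\delta\le1$. Hence

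$$\|\psi^s_\delta\|_{\ell_\delta}\le\|g\|_2/s+O(\sqrt\delta). \tag{20}$$

*Step 2: smoothing.* Let $\ell'=K\ell_\delta$, which is regular, and let $A$ be its Pickands function. Put

$$\psi'=Kh^s_\delta+\sum_jb_j^s\,\dot\ell'_j=K\psi^s_\delta-\sum_j\big\{K(b_j^s\dot\ell_{\delta,j})-b_j^s\,\partial_jK\ell_\delta\big\}. \tag{21}$$

By Lemma 5.1, $\limsup_k\|\psi'\|_{\ell'}$ is at most the right side of (20). In particular, $\psi'=\psi_{g'}$ for some score $g'$ under $\ell'$.

The function $h_\delta^s$ vanishes on the axes and is homogeneous on a cone of full measure in each face. So $Kh^s_\delta$ vanishes on the axes and is homogeneous everywhere. By the first form of (21), $h_{g'}=Kh^s_\delta$, and thus $g'\in\mathcal T(A)$.

Since $h^s$ is locally bounded and continuous at smooth points, $\limsup_k\|h_{g'}-h_g\|_{\mathbb H}=O(\delta)$.

Finally, $|\psi(x)|\le e^{|x|/2}\|\psi\|_{\ell'}$ for every $\psi$. The second form of (21) therefore gives $\psi'(x^0)\to\psi^s_\delta(x^0)$ as $k\to\infty$. This limit tends to $\psi_g(x^0)$ as $\delta\to0$ and $s\to1$. □

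#### Proof of Theorem 4.3

*Upper bound.* Uniform convergence $F_n\to F_0$ in $\mathcal P$ implies $A_{F_n}\to A_0$. By Anderson's inequality, $EL(G)$ is non-decreasing in the covariance of a centered Gaussian element $G$. Theorem 3.1(ii) and a subsequence argument therefore bound the last expression in (6) by $EL(G_{A_0})$.

*Approximation.* Let $v_1,v_2,\dots$ be dense in $\mathbb H$, and let $g_i$ attain the maximum (5) for $v_i$ under $A_0$. Apply Theorem 4.2 to $g_1,\dots,g_k$ with $\eta=1/k$. This gives regular $A_k\to A_0$ such that

$$\liminf_k\,\langle v_i,\Sigma_{A_k}v_i\rangle\ge\langle v_i,\Sigma_{A_0}v_i\rangle\qquad\text{for all }i.$$

By (16) with $\varepsilon_k=0$, it follows that $\Sigma_{A_k}\to\Sigma_{A_0}$ in trace norm. Hence $G_{A_k}\rightsquigarrow G_{A_0}$.

*Lower bound.* We use the local asymptotic minimax theorem (van der Vaart and Wellner 1996, Theorem 3.11.5) in the following form. Suppose each $g$ in a linear space $\mathcal T_0$ is the score of a path $F_{\varepsilon,g}$ along which an $\mathbb H$-valued parameter has derivative $E[ga]$, where $E\|a\|^2<\infty$. Let $G$ be centered Gaussian with the covariance of the projection of $a$ onto the closure of $\mathcal T_0$. Then, for every estimator sequence, the supremum over finite subsets of $\mathcal T_0$ of the limit inferior of the maximal risk at $F_{1/\sqrt n,g}$ is at least $EL(G)$.

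Fix $\eta>0$. For large $k$, the distribution with Pickands function $A_k$ and the margins of $F_0$ lies in $\mathcal U_\eta$. For small $|\varepsilon|$, so do any finitely many of the paths through it given by Theorem 4.1. The limit inferior of the minimax risk over $\mathcal U_\eta$ is therefore at least $EL(G_{A_k})$. Let $k\to\infty$. □

#### Proof of Corollary 4.4

The lower bound follows from Theorem 4.3 at each $A$. The upper bound follows from Theorem 3.1(ii) and the compactness of $\mathcal A$. □

#### Proof of Theorem 4.5

In the proof of Theorem 3.1, take $\mathbb H=\mathbb R$, the pilot $\tilde F_n(z)$, and the influence function $\mathbf 1(\cdot>x)-S(x)$ with $x_j=-\log F_j(z_j)$. The remainder in (13) is then zero. Since $x\to x^0$ as $F\to F_0$, Steps 2 and 3 apply unchanged.

In (5), the derivative $h_g$ is replaced by $-S(x^0)\psi_g(x^0)$, which is controlled by the last assertion of Theorem 4.2. The proof of Theorem 4.3 now applies. □

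#### Proof of Corollary 4.6

Here $\dot\ell_j=1$ and $M_I$ is Lebesgue measure. For $g\in\mathcal T(A)$, the homogeneous function $h_g$ consists of the components of $\psi_g$ with $|I|\ge2$. By Lemma 2.1, $[h_g]_{2,\ell}<\infty$. The argument for (18) gives $\nu_I\ll\mu_I=0$ for $|I|\ge2$. So $h_g=0$, and $\Sigma_A=0$ by (5). □
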